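# Optimal Joint Protection Curves for the Multi-Item Newsvendor with Non-parametric Information

Claude

*Autonomous unpublished manuscript*

**Problem definition.** A protection curve is a conservative stand-in for an unknown demand distribution. We determine how conservative it must be when one nonnegative curve has to bound all joint exceedance probabilities of $T$ items from below. The data are $n$ independent, uncensored demand vectors in a known box. The number of items and the confidence level are fixed.

**Academic/Practical relevance.** Xu, Zheng and Jiang (2022) build protection curves item by item from shape information and density values. We show how far this approach can be extended to joint demand, and which information the extension needs.

**Methodology.** We prove minimax lower bounds and match them by mass-transport constructions.

**Results.** Without prior information, the optimal gap between true and protected probabilities has order $n^{-1/2}$ for $T\le2$ and $(\log n/n)^{1/(T-1)}$ for $T\ge3$. Knowing that the density is non-increasing and convex leaves these rates unchanged. A fixed bound on the density gives $n^{-1/2}$ for $T\le3$ and $(\log n/n)^{2/T}$ for $T\ge4$. A density bound together with coordinatewise monotonicity on a fixed number of boxes gives $n^{-1/2}$ for every $T$. One linear program, valid for every distribution, attains all these rates.

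**Managerial Insights.** An ambiguity set bounds the same probabilities with error of order $n^{-1/2}$ for every $T$. In the worst case, replacing the set by one conservative distribution loses this rate from three items on. Monotonicity and a density bound are complements: together they prevent the loss for every $T$, and neither does so alone.

*Key words:* newsvendor; protection curve; non-parametric information; minimax lower bound; orthant order

## 1. Introduction

A newsvendor who does not know the demand distribution can certify expected sales by planning against a pessimistic one. Xu et al. (2022) call a function $c$ a *protection curve* for the demand density $f$ if $\int_y^{\overline z}[f(z)-c(z)]\,dz\ge0$ for every $y$. They build such curves from monotonicity, convexity and density values on the cells of a partition, and then order as though the curve were the true density. For several items, their Section 5.2 keeps one curve per item and describes dependence through covariances.

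The direct extension is to read $y$ as a vector. One conservative distribution would then certify the sales of each item, the sales of complete sets of complementary items, and sales limited by several random capacities. Statistically, this looks harmless. The empirical distribution estimates all probabilities $\Pr\{Z\ge y\}$ uniformly at rate $n^{-1/2}$ in every fixed dimension (Kiefer 1961).

We show that the extension has a cost, and we find its exact order. Table 1 lists the results.

**Table 1. Order of the optimal gap of a nonnegative joint protection curve on $[0,1]^T$**

| Information about the density | Optimal gap |
|---|---|
| None | $n^{-1/2}$ if $T\le2$; $(\log n/n)^{1/(T-1)}$ if $T\ge3$ |
| Convex and non-increasing in each coordinate | Same as with no information |
| At most $u$ | $n^{-1/2}$ if $T\le3$; $(\log n/n)^{2/T}$ if $T\ge4$ |
| At most $u$, and coordinatewise monotone on each of $m$ boxes | $n^{-1/2}$ for all $T$ |

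*Note.* The parameters $T$, $u>1$, $m$ and the confidence level $1-\omega\in(1/2,1)$ are fixed.

The paper makes three contributions. First, it proves lower bounds for every method that reports a nonnegative joint curve, however the method partitions the support or uses the data. The unrestricted lower bound already holds for items that share a market of nearly fixed size.

Second, it matches these bounds, including the logarithms, with one linear program. The program is not told which row of Table 1 applies, and its confidence guarantee holds for every distribution.

Third, it measures the value of the non-parametric characteristics used by Xu et al. (2022). Shape alone does not change the rate. For $T\ge5$, adding monotonicity to a density bound improves the rate by a power of $n$.

Section 2 discusses earlier work. Section 3 defines the joint curve and the linear program. Section 4 treats unrestricted demand, and Section 5 adds non-parametric information. Section 6 concludes. The Appendix contains the proofs.

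## 2. Literature Review

One stream of research on the distribution-free newsvendor follows Scarf (1958) and uses moments. Gallego and Moon (1993) and Natarajan et al. (2018) treat several items in this way. A second stream works directly with samples. Besbes and Mouchtaki (2023) characterize minimax relative regret for one item, and Chen et al. (2019) optimize against confidence bands for a density. These works evaluate decisions or optimize over an ambiguity set. Our question concerns the further step, central to Xu et al. (2022), of replacing the set by one curve.

The closest mathematical work concerns bounds on multivariate distribution functions. Lux and Papapantoleon (2017) show that improved Fréchet–Hoeffding bounds generally fail to be copulas above dimension two. Lux and Papapantoleon (2019) derive such bounds over balls around a reference copula. Morillas (2005) and Ressel (2012) study the scalar transformations that preserve multivariate distribution functions, which must satisfy stronger conditions as the dimension grows. It is therefore known that a lower envelope need not be a distribution. To our knowledge, the statistical cost of finding a distribution beneath the envelope has not been determined.

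Dimension-dependent rates also arise for stochastic orders generated by large classes of test functions (e.g., Domingo-Enrich et al. 2022). The cause here is different. Orthants have finite VC dimension, and the loss comes entirely from nonnegativity of the curve.

We use several established tools: the relative deviation bound of Li et al. (2001), the Hardy–Littlewood maximal inequality, and the projection inequality of Loomis and Whitney (1949). Hiding independent parameters on an antichain is a familiar device in isotonic inference (e.g., Müller et al. 2023). We combine it with an inequality that converts cellwise caution into a gap on large orthants.

## 3. Joint Protection Curve and Its Data-Driven Construction

Demand $Z$ has an unknown distribution $P$ on $\Omega=[0,1]^T$. We observe $n\ge3$ independent copies. Fix $\omega\in(0,1/2)$ and write $r_n=(\log n)/n$. Inequalities between vectors are coordinatewise. For a finite measure $Q$, let
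$$S_Q(y)=Q\{z:z\ge y\}.$$

### 3.1. Joint protection curve

**Definition 1.** A nonnegative measure $Q$ on $\Omega$ is a *joint protection curve* for $P$, or *protects* $P$, if $S_Q\le S_P$ on $\Omega$. Its *gap* is $\Delta(P,Q)=\sup_{y\in\Omega}[S_P(y)-S_Q(y)]$.

As in Xu et al. (2022), the curve may have mass below one. They do not list nonnegativity in their definition, but their ordering rule relies on the area under the curve being non-decreasing. We impose it explicitly, since it allows the curve to serve as a set of scenario weights.

**Lemma 1.** *A nonnegative measure $Q$ protects $P$ with gap at most $w$ if and only if*
$$0\le\int\pi\,dP-\int\pi\,dQ\le w$$
*for every $\pi(z)=\min_t g_t(z_t)$, where the $g_t:[0,1]\to[0,1]$ are non-decreasing and right-continuous.*

This standard property of the orthant order gives the gap its operational meaning. It covers the item sales $\min\{z_t,q_t\}$ and the complete-set sales $\min_t\min\{z_t,q_t\}$, simultaneously for all stocking quantities $q\in\Omega$.

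**Definition 2.** A *rule* maps the data, possibly with randomization, to a nonnegative measure $Q$. For a class $\mathcal F$ of distributions, $w_n(\mathcal F)$ is the infimum of all $w$ for which some rule satisfies
$$\Pr\{Q\text{ protects }P\text{ and }\Delta(P,Q)\le w\}\ge1-\omega\qquad\text{for every }P\in\mathcal F.$$

We write $\asymp$ for equality up to positive constant factors for all large $n$. Constants may depend on $T$ and $\omega$, and on $u$ and $m$ when these appear. A rule *attains* a rate on $\mathcal F$ if it satisfies Definition 2 with $w$ a constant multiple of that rate.

### 3.2. Data-driven curve

Let $S_n(y)$ be the fraction of observations that are at least $y$. For a constant $\kappa\ge1$ and $s\in[0,1]$, put
$$e_n(s)=\kappa\left(\sqrt{\frac{s\log(e/s)}{n}}+r_n\right),\qquad \varphi_n(s)=(s-2e_n(s))_+ .$$
The function $e_n$ is increasing, and $e_n(1)=O(n^{-1/2})$. Define the lower envelope
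$$\underline S_n(y)=\min\{s\in[0,1]:s+e_n(s)\ge S_n(y)\}.$$
Let $G_n$ be the product grid formed by the observed values of each coordinate. Our curve $\widehat Q_n$ solves the following linear program over nonnegative measures $Q$ on $G_n$:
$$\min\ w\quad\text{subject to}\quad S_n(y)-w\le S_Q(y)\le\underline S_n(y),\quad y\in G_n. \tag{1}$$

Its performance is governed by a deterministic quantity. For a function $\varphi$ with $0\le\varphi(s)\le s$, let $\Gamma(P,\varphi)$ be the least $\gamma$ such that every finite product grid $G\subset\Omega$ admits a nonnegative measure $Q$ with
$$S_P-\gamma\le S_Q\le\varphi(S_P)\quad\text{on }G.$$
Thus $\Gamma$ is the cost of creating a prescribed safety margin in every orthant at once.

**Lemma 2.** *There is $\kappa=\kappa(T,\omega)$ such that, for every $P$, the following hold together with probability at least $1-\omega$: $\varphi_n(S_P)\le\underline S_n\le S_P$, the curve $\widehat Q_n$ protects $P$, and*
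$$\Delta(P,\widehat Q_n)\le\Gamma(P,\varphi_n)+2e_n(1).$$

We fix this $\kappa$ throughout. The envelope $\underline S_n$ has error $O(n^{-1/2})$ in every dimension. Any further loss comes from fitting a nonnegative measure beneath it.

## 4. Optimal Protection for Unrestricted Demand

Sampling error in an orthant of probability $s$ is at most of order $\sqrt{sr_n}$, provided that $s\ge r_n$. This suggests the margin function
$$\psi_p(s)=(s-\sqrt{ps})_+ .$$

**Proposition 1.** *For $T\ge3$, every distribution $P$ on $\Omega$ and every $p>0$ satisfy $\Gamma(P,\psi_p)\le C_T\,p^{1/(T-1)}$.*

The critical case is $T=3$. Treating each size of orthant separately would introduce an extra logarithm. We avoid it by letting a maximal function set the rate at which mass moves, so that one move serves orthants of many sizes.

Let $\mathcal F_{\rm all}$ contain all distributions on $\Omega$.

**Proposition 2.** *The optimal gap satisfies*
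$$w_n(\mathcal F_{\rm all})\asymp\begin{cases}n^{-1/2},&T\le2,\\ (\log n/n)^{1/(T-1)},&T\ge3,\end{cases}$$
*and $\widehat Q_n$ attains this rate.*

For $T\ge3$, a gap of $\varepsilon$ therefore requires on the order of $\varepsilon^{-(T-1)}\log(1/\varepsilon)$ observations. The envelope requires only order $\varepsilon^{-2}$. The loss also appears in total expected sales at full stock.

**Proposition 3.** *Let $T\ge3$. There are $c>0$ and $\epsilon_n\to0$, depending only on $T$, with the following property. For every $n$ and every rule $Q$, some $P$ with a density on $\Omega$ satisfies*
$$\Pr\left\{Q\text{ protects }P\ \text{ and }\ \sum_{t=1}^T\int z_t\,d(P-Q)\le c\,r_n^{1/(T-1)}\right\}\le\epsilon_n .$$

Lowering the confidence level to any fixed positive value does not remove this loss. In the hard instances, total demand is almost constant, so the possible demand cells are mutually incomparable. Caution in one cell gives no margin in another. There are too many cells to estimate their probabilities, and a constant fraction of the mass must be placed at a lower total demand or discarded.

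## 5. Value of Non-parametric Information

### 5.1. Shape information

Let $\mathcal F_{\rm shape}$ contain the distributions whose density on $\Omega$ is convex and non-increasing in each coordinate.

**Proposition 4.** *For every $T$, $w_n(\mathcal F_{\rm shape})\asymp w_n(\mathcal F_{\rm all})$, and $\widehat Q_n$ attains this rate.*

The lower bound uses finite mixtures of products of truncated exponential densities. Their scales are widely separated, which makes their peaks high. This points to the maximum density value as the missing information.

### 5.2. Maximum density value

For $u>1$, let $\mathcal F_u$ contain the distributions with density at most $u$.

**Proposition 5.** *For fixed $u>1$,*
$$w_n(\mathcal F_u)\asymp\begin{cases}n^{-1/2},&T\le3,\\ (\log n/n)^{2/T},&T\ge4,\end{cases}$$
*and $\widehat Q_n$ attains this rate.*

A density bound limits the mass in a thin layer of incomparable cells. It roughly doubles the exponent for large $T$, but the exponent still tends to zero as items are added.

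### 5.3. Monotone partitioning with a maximum density value

Let $\mathcal F_{u,m}\subset\mathcal F_u$ contain the distributions for which $\Omega$ can be divided into at most $m$ axis-parallel boxes, with the density monotone in each coordinate on the interior of each box. The direction of monotonicity may depend on the box and on the coordinate.

**Proposition 6.** *For fixed $T\ge1$, $u>1$ and $m\ge1$, $w_n(\mathcal F_{u,m})\asymp n^{-1/2}$, and $\widehat Q_n$ attains this rate.*

Program (1) needs no knowledge of the boxes, the directions or $u$. The proof removes mass from poorly sampled orthants and cancels the effect on larger orthants by alternately adding and subtracting mass at the corners of a box. Monotonicity ensures that enough mass is available for each subtraction. The density bound limits the number of scales involved.

## 6. Concluding Remarks

We have determined how far the protection curve of Xu et al. (2022) extends to joint exceedance probabilities. Without assumptions, it retains the empirical rate for at most two items. A density bound extends this to three items. Adding a monotone partition extends it to any fixed number.

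The lower bounds concern guarantees represented by one nonnegative curve, and they are not bounds on the regret of a stocking decision. A firm with a separable objective can keep separate marginal curves. A firm that can optimize directly against $\underline S_n$ also retains the rate $n^{-1/2}$. Our constants are not optimized, and program (1) has up to $n^T$ scenario weights. Sharp constants and efficient computation for large $T$ remain open.

## Appendix. Proofs

The letter $C$ denotes constants that may change from line to line. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_t$ for the $t$th unit vector.

### A.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $s\in(0,1]$, the set $\{\pi\ge s\}$ is empty or an orthant $\{z\ge y\}$. Integrating over $s$ proves one direction. For the converse, take $g_t(z_t)=\mathbb I\{z_t\ge y_t\}$. ∎

**Proof of Lemma 2.** We use the theorem of Li et al. (2001), in the form given by Har-Peled and Sharir (2011). For a class of sets of VC dimension $v$, and for $p\in(0,1/2]$ and $\alpha,\delta\in(0,1)$, the condition
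$$n\ge C\,\frac{v\log(1/p)+\log(1/\delta)}{\alpha^2p}$$
ensures that, with probability at least $1-\delta$, every set $A$ in the class has empirical probability within $\alpha\max\{P(A),p\}$ of $P(A)$. Here $C$ is universal.

Orthants have VC dimension $T$. Take $p=2^{-j}$, $\delta=\omega2^{-j}$ and $\alpha_j=C_1\sqrt{j2^j/n}$, with $C_1=C_1(T,\omega)\ge1$ large. Apply the theorem for $j=1,\dots,J$, where $J$ is the last index with $\alpha_J<1$. If there is no such index, then $n$ is bounded, and a large $\kappa$ makes (2) below trivial.

Otherwise $J\le\log_2n$ and $2^{-J}\le2C_1^2(J+1)/n\le Cr_n$. Write $s=S_P(y)$. If $2^{-j}<s\le2^{1-j}$ with $j\le J$, the error is at most $\alpha_js\le C\sqrt{s\log(e/s)/n}$. If $s\le2^{-J}$, it is at most $2^{-J}$. Hence, with probability at least $1-\omega$,
$$|S_n-S_P|\le e_n(S_P)\quad\text{on }\Omega. \tag{2}$$

On this event, $\underline S_n\le S_P$. Therefore
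$$\underline S_n\ge S_n-e_n(\underline S_n)\ge S_P-2e_n(S_P),$$
and so $\underline S_n\ge\varphi_n(S_P)$.

Rounding a measure down to a product grid, and discarding mass that has no grid point below it, preserves $S$ at the grid points. The measure in the definition of $\Gamma$ thus gives a feasible solution of (1) with $w=\Gamma(P,\varphi_n)+e_n(1)$.

Finally, the constraints of (1) extend to every $y\in\Omega$. All three functions in them are unchanged when $y$ is rounded up to $G_n$. If no grid point lies above $y$, all three vanish, and $w\ge0$ because $\underline S_n\le S_n$. Together with (2), this proves the lemma. ∎

We will also use the bound
$$2e_n(s)\le6\kappa\sqrt{sr_n}\qquad\text{for }r_n\le s\le1, \tag{3}$$
which follows from $\log(e/s)\le2\log n$ and $r_n\le\sqrt{sr_n}$.

### A.2. Downward transport on a grid

To bound $\Gamma$, refine the given grid until it has $N$ values on each axis, and identify it with $G=\{1,\dots,N\}^T$. Round $P$ down to $G$, so that its mass is at most one. Let $\lambda_{t,k}$ be the distance from the $k$th value on axis $t$ to the next value, or to $1$ if $k=N$.

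A *plan* sends the mass of $P$ from points $x$ to points $x'\le x$ in $\{0,\dots,N\}^T$, with splitting allowed. Its *output* $Q$ is the part that ends in $G$. The *load* of the cut $(t,k)$ is the mass with $x'_t<k\le x_t$.

Call lengths $\ell_{t,k}$ *admissible* if $\ell_{t,k}>\lambda_{t,k}$ and $\sum_k\ell_{t,k}\le3$ for each $t$. Put $W_t(k)=\sum_{j\le k}\ell_{t,j}$. The *cost* of a plan is $\sum_{t,k}\ell_{t,k}\,\mathrm{load}(t,k)$. Equivalently, moving a unit of mass from $x$ to $x'$ costs $\sum_t[W_t(x_t)-W_t(x'_t)]$.

**Lemma A.1.** *Suppose that, for all admissible lengths, some plan has $S_Q\le\varphi(S_P)$ and cost at most $\gamma$. Then some plan has $S_P-T\gamma\le S_Q\le\varphi(S_P)$ on $G$.*

*Proof.* The plans with $S_Q\le\varphi(S_P)$ form a compact polytope. For any probability vector $w$ on the cuts, the lengths $w_{t,k}+\lambda_{t,k}+1/N$ are admissible. Some plan in the polytope therefore has $w$-average load at most $\gamma$. By the minimax theorem, one plan has every load at most $\gamma$. Mass that leaves $\{x\ge y\}$ crosses one of the $T$ cuts $(t,y_t)$. ∎

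**Running a flow.** For a current measure $Q$, let $D$ be the set of grid points that lie below some point of its support. A *flow* is a finite collection of downward moves with constant rates, each starting at a maximal element of $D$.

Run the flow until a maximal element is emptied, and then recompute the flow. Maximal elements receive no mass. Hence $D$ is constant during each stage and shrinks strictly between stages, so there are finitely many stages. Starting at $P$ and stopping at a given time, or when no mass remains, produces a plan. Its cost is the time integral of the cost rate. Each $S_Q(y)$ is non-increasing in time, and we call its rate of decrease the rate at which $y$ is *drained*.

**Staircases.** Fix distinct coordinates $i$ and $j$. Let $J$ be the set of remaining coordinates, and fix $\tau\in\{1,\dots,N\}^J$. Whenever the set
$$\{x\in D:x_J\ge\tau,\ x_i\ge k\}$$
is nonempty, let $\sigma(k)$ be its lexicographically largest element, with coordinate $j$ compared first. Three properties follow.

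(a) The point $\sigma(k)$ is maximal in $D$.

(b) Each nonempty set $\{k:\sigma(k)=x\}$ is an integer interval ending at $x_i$. Indeed, raising $k$ up to $x_i$ shrinks the candidate set without removing $x$.

(c) If $y_J\le\tau$ and some $x\in D$ has $x\ge y$ and $x_J\ge\tau$, then $\sigma(y_i)\ge y$. Indeed, $x$ is a candidate for $k=y_i$, so $\sigma(y_i)_j\ge x_j\ge y_j$.

The *staircase flow* moves mass at unit rate from each $x$ in the range of $\sigma$, lowering coordinate $i$ to $\min\{k:\sigma(k)=x\}-1$. By (b), its cost rate is at most $3$. It drains every $y$ covered by (c) at rate at least one.

### A.3. Proof of Proposition 1 and the upper bounds in Propositions 2 and 4

**One or two items.** For $T=1$, delete the highest $\varepsilon$ of mass. For $T=2$, run the staircase flow with $J=\emptyset$ for time $\varepsilon$ and apply Lemma A.1. In both cases $\Gamma(P,(s-\varepsilon)_+)\le6\varepsilon$. With $\varepsilon=2e_n(1)$ we have $(s-\varepsilon)_+\le\varphi_n(s)$, and Lemma 2 gives a gap of $O(n^{-1/2})$.

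**Three items.** Fix admissible lengths and a current measure $Q$. We construct a flow with cost rate at most $36$ that drains every $y$ at rate at least $\sqrt{S_Q(y)}/2$.

Let $\nu$ be the image of $Q$ under $x\mapsto(W_1(x_1),W_2(x_2))$. Let $M(\xi,\eta)$ be the supremum of $\nu(\Sigma)/\mathrm{area}(\Sigma)$ over closed axis-parallel squares $\Sigma$ centered at $(\xi,\eta)$. Since $\nu$ has mass at most one, the Hardy–Littlewood maximal inequality gives $\mathrm{area}\{M>\beta\}\le9/\beta$. Consequently,
$$\int_{[0,3]^2}\sqrt M\le\int_0^\infty\min\{9,9\alpha^{-2}\}\,d\alpha=18. \tag{4}$$

For $y$ with $S_Q(y)>0$, define
$$\delta(y)=\max\{W_t(x_t)-W_t(y_t-1):x\in D,\ x\ge y,\ t\in\{1,2\}\},\qquad h(y)=\frac{\sqrt{S_Q(y)}}{2\delta(y)}.$$
Let $\Sigma_y$ be the closed square with side $\delta(y)$ and lower corner $(W_1(y_1-1),W_2(y_2-1))$. Then $\nu(\Sigma_y)\ge S_Q(y)$. A square of twice that side, centered anywhere in $\Sigma_y$, contains $\Sigma_y$. Hence
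$$\sqrt M\ge h(y)\quad\text{on }\Sigma_y. \tag{5}$$

Say that $y$ has *type* $t$ if the maximum defining $\delta(y)$ is attained in coordinate $t$. We first treat type 1. For $\xi\in(0,W_1(N)]$, define $\tau$ by $W_1(\tau-1)<\xi\le W_1(\tau)$. Let $\sigma_\xi$ be the staircase with $i=2$, $j=3$ and threshold $\tau$ on coordinate 1. For $\alpha>0$, call a type-1 point $y$ *active* at $(\xi,\alpha)$ if
$$W_1(y_1-1)<\xi\le W_1(y_1-1)+\delta(y)\quad\text{and}\quad\alpha<h(y).$$
If $y$ is active, a point $x$ attaining $\delta(y)$ in coordinate 1 has $y_1\le\tau\le x_1$. Property (c) then gives $\sigma_\xi(y_2)\ge y$.

For each $x$ of the form $\sigma_\xi(y_2)$ with $y$ active, choose such a $y$ with the least $y_2$. Move mass from $x$ at rate $d\xi\,d\alpha$, lowering coordinate 2 to $y_2-1$. These moves drain every active point. After integration over $(\xi,\alpha)$, every type-1 point $y$ is drained at rate at least $\delta(y)h(y)=\sqrt{S_Q(y)}/2$.

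At a fixed $(\xi,\alpha)$, the cost of the move from $x$ is the length of the interval $(W_2(y_2-1),W_2(x_2)]$. These intervals are disjoint by (b). For $\eta$ in such an interval, $(\xi,\eta)\in\Sigma_y$, so $\sqrt{M(\xi,\eta)}>\alpha$ by (5). The cost rate is therefore at most
$$\int_0^3\!\!\int_0^\infty\mathrm{length}\{\eta\in[0,3]:\sqrt{M(\xi,\eta)}>\alpha\}\,d\alpha\,d\xi\le18,$$
by (4). Adding the symmetric flow for type 2 completes the construction.

Run this flow from $P$. Within a stage, $S_Q(y)$ never exceeds its value at the start of the stage. Thus $\sqrt{S_Q(y)}$ decreases at rate at least $1/4$ while it is positive. At time $4\sqrt p$,
$$S_Q\le(\sqrt{S_P}-\sqrt p)_+^2\le\psi_p(S_P),$$
and the cost is at most $144\sqrt p$. Lemma A.1 proves Proposition 1 for $T=3$, for all grid measures of mass at most one.

**More than three items.** We prove the same statement by induction on $T$. We may assume $p<1$, since $Q=0$ handles the other case. Let $k=\lceil p^{-1/(T-1)}\rceil$.

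Sort the mass by its last coordinate and divide it into $k$ consecutive pieces of mass at most $1/k$, splitting atoms if necessary. In each piece, lower the last coordinate to its least value in that piece. Call the results $P_1,\dots,P_k$. At most one piece crosses any given cut, so
$$0\le S_P-\sum_iS_{P_i}\le1/k.$$

Each $P_i$ is a measure in $T-1$ dimensions. Apply the induction hypothesis to $kP_i$ with parameter $kp$, and divide by $k$. This gives $Q_i$ with
$$S_{P_i}-Ck^{-1}(kp)^{1/(T-2)}\le S_{Q_i}\le\psi_p(S_{P_i}).$$
The function $\psi_p$ is non-decreasing. It is also superadditive, because $\psi_p(s)/s$ is non-decreasing. Hence $Q=\sum_iQ_i$ satisfies $S_Q\le\psi_p(S_P)$, and its gap is at most
$$k^{-1}+C(kp)^{1/(T-2)}\le Cp^{1/(T-1)}.$$
This proves Proposition 1.

For $p=36\kappa^2r_n$, inequality (3) gives $\psi_p\le\varphi_n$. Lemma 2 now yields the upper bounds in Propositions 2 and 4. ∎

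### A.4. Proof of Proposition 3 and all lower bounds

**The bound $n^{-1/2}$.** Compare the uniform density with $1+\vartheta(1-2z_1)$, where $\vartheta=c/\sqrt n$. Both belong to all four classes when $c$ is small. The chi-square divergence between the two sample laws is $(1+\vartheta^2/3)^n-1$. For small $c$, their total variation distance is thus below $1-2\omega$.

The two values of $S_P(\mathbf e_1/2)$ differ by $\vartheta/4$. If $w<\vartheta/4$, the two success events in Definition 2 are disjoint. They cannot both have probability at least $1-\omega$ under their respective laws. Hence $w_n\ge\vartheta/4$ for every class.

**A family of hard instances.** Let $T\ge3$ and $k\ge2$, and choose thresholds $0\le v_0<\dots<v_{k-1}<1$. For $a\in\{0,\dots,k-1\}^T$, put $|a|=\sum_ta_t$ and
$$A_a=\{z\in\Omega:z_t\ge v_{a_t}\text{ for all }t\}.$$
The thresholds divide $A_0$ into cells. Let $B_a$ be the cell on which $v_{a_t}$ is the largest threshold not exceeding $z_t$, for every $t$. Define
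$$\Phi=\sum_{t=1}^T\sum_{j=1}^{k-1}\mathbb I_{A_{j\mathbf e_t}}.$$
Then $\Phi=|a|$ on $B_a$, and $\Phi=0$ outside $A_0$. If $Q$ protects $P$, then
$$\int\Phi\,d(P-Q)\le Tk\,\Delta(P,Q). \tag{6}$$

Let $\mathcal A=\{a:|a|=k-1\}$. Let $K\asymp k^{T-1}$ be the largest even integer not exceeding $|\mathcal A|$. Arrange $K$ elements of $\mathcal A$ in pairs, and fix $\mu\in(0,1]$. In each pair, an independent fair sign decides which element has weight $p_a=3\mu/(2K)$ and which has weight $p_a=\mu/(2K)$. An unpaired element has weight zero. Set
$$P=(1-\mu)\nu_*+\sum_{a\in\mathcal A}p_a\nu_a .$$
Here $\nu_*$ is a fixed distribution outside $A_0$, needed only if $\mu<1$. Each $\nu_a$ is a fixed distribution on $A_0$ with
$$\nu_a(B_a)\ge1-\xi,\qquad\text{where }\xi=\frac{\mu}{24Tk^{T+1}}.$$

**Lemma A.2.** *If $n\mu/K\le(\log K)/36$, then every rule $Q$ satisfies, on average over the signs,*
$$\Pr\left\{Q\text{ protects }P,\ \int\Phi\,d(P-Q)\le\frac\mu8\right\}\le\frac1{n\mu}+e^{-\sqrt K/16}.$$

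*Proof.* For $a\in\mathcal A$, put $x_a=(Q(A_a)-\xi)_+$. Suppose that $Q$ protects $P$. Distinct elements of $\mathcal A$ are incomparable, so $P(A_a)\le p_a+\xi$, and hence $x_a\le p_a$. Moreover, $Q(A_0)\le\mu$, and $Q(B_a)\le P(A_a)\le\xi$ whenever $|a|\ge k$. Since $Q$ is nonnegative,
$$\int\Phi\,dQ\le(k-2)\mu+\sum_{a\in\mathcal A}x_a+(k^T+Tk^{T+1})\xi .$$
Also $\int\Phi\,dP\ge(k-1)\mu-k\xi$. By the choice of $\xi$,
$$\int\Phi\,d(P-Q)\ge\sum_{a\in\mathcal A}(p_a-x_a)-\frac\mu8 .$$
The event in the lemma therefore implies
$$x_a\le p_a\ \text{ for all }a\in\mathcal A,\qquad\sum_{a\in\mathcal A}(p_a-x_a)\le\frac\mu4. \tag{7}$$

Call a pair *committed* if one of its two values $x_a$ exceeds $\mu/(2K)$. An uncommitted pair contributes at least $\mu/K$ to the sum in (7). So (7) requires at least $K/4$ of the $K/2$ pairs to be committed. For a committed pair, at most one value of its sign is compatible with (7).

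Reveal the mixture component of every observation, and let $N_j$ count the observations from pair $j$. Condition on these labels, the data and the rule's randomization. The signs remain independent, and the posterior odds of sign $j$ lie between $3^{-N_j}$ and $3^{N_j}$. Each value of sign $j$ thus has probability at least $3^{-N_j}/2$.

By Chebyshev's inequality, $\sum_jN_j\le2n\mu$ except with probability at most $1/(n\mu)$. In that case, at most $K/8$ pairs have $N_j>16n\mu/K$. If at least $K/4$ pairs are committed, then at least $K/8$ committed pairs satisfy
$$3^{-N_j}\ge3^{-16n\mu/K}\ge K^{-1/2}.$$
The conditional probability of (7) is then at most $(1-K^{-1/2}/2)^{K/8}\le e^{-\sqrt K/16}$. ∎

**Unrestricted demand.** Take $\mu=1$ and $k=\lceil(C_0/r_n)^{1/(T-1)}\rceil$, with $C_0$ large. For large $n$, the hypothesis of Lemma A.2 holds, and its probability bound tends to zero. By (6), for every rule there is a choice of signs under which protection with gap at most $1/(8Tk)$ has vanishing probability. This proves the lower bound in Proposition 2.

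For Proposition 3, take $v_j=j/k$. Let $\nu_a$ be uniform on the cube of side $1/(16Tk)$ at the upper corner of $B_a$. We have $\sum_tz_t\le(\Phi(z)+T)/k$ on $\Omega$, and the two sides differ by at most $1/(16k)$ almost surely under $P$. A protecting $Q$ has mass at most one, so
$$\sum_t\int z_t\,d(P-Q)\ge\frac1k\int\Phi\,d(P-Q)-\frac1{16k}.$$
A sales gap of at most $1/(16k)$ therefore implies the event in Lemma A.2. This proves Proposition 3.

**Non-increasing convex densities.** Keep $\mu$ and $k$. For $\zeta>1$, take $v_0=0$ and $v_j=\zeta^{j-k-1/2}$ for $j\ge1$. Let $\nu_a$ have density on $\Omega$ proportional to
$$\exp\Big(-\sum_t\zeta^{k-a_t}z_t\Big).$$
These densities and their mixtures are convex and non-increasing in each coordinate. We have $\zeta^{k-j}v_j\le\zeta^{-1/2}$ for all $j$, and $\zeta^{k-j}v_{j+1}=\zeta^{1/2}$ for $j\le k-2$. Hence $\nu_a(B_a)\to1$ as $\zeta\to\infty$. Choose $\zeta$ so that $\nu_a(B_a)\ge1-\xi$ for all $a$. Lemma A.2 and (6) give the lower bound in Proposition 4.

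**Bounded densities.** Choose $b\in(0,1)$ with $(1-b^T)^{-1}\le u$, and take $v_j=1-b+jb/k$. Let $\nu_a$ be uniform on $B_a$, and let $\nu_*$ be uniform on $\Omega\setminus A_0$. Put
$$k=\lceil(C_0/r_n)^{1/T}\rceil,\qquad\mu=\tfrac12K(b/k)^T\asymp1/k.$$
Every resulting $P$ belongs to $\mathcal F_u$. Also $n\mu/K\le(\log n)/C_0$, $\log K\asymp\log n$ and $n\mu\to\infty$. For large $C_0$, Lemma A.2 and (6) give
$$w_n(\mathcal F_u)\ge\frac{\mu}{8Tk}\asymp r_n^{2/T}.$$
This completes all the lower bounds. ∎

### A.5. Proof of the upper bound in Proposition 5

The case $T\le2$ follows from Proposition 2. Let $T\ge3$ and $\theta=1-2/T$. We show that, for $P\in\mathcal F_u$ and $0<\varepsilon\le1/2$,
$$\Gamma\big(P,(s-\varepsilon s^\theta)_+\big)\le C\varepsilon. \tag{8}$$

Fix a grid and admissible lengths. The *cell* of $x\in G$ is $\prod_t(W_t(x_t-1),W_t(x_t)]$. Since $\ell_{t,k}>\lambda_{t,k}$, the rounded mass at $x$ is at most $u$ times the volume of its cell. By Lemma A.1, it suffices to construct a plan of cost at most $C\varepsilon$ with the required margin. Put $p=(2\varepsilon)^{T/2}\le1$.

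**Step 1: drain in proportion to a power of volume.** Add the staircase flows over all pairs $i<j$ and all $\tau$, with weights $\prod_{t\in J}\ell_{t,\tau_t}$. The cost rate is at most $\binom T2 3^{T-1}$.

Let $E_y$ be the union of the cells of all $x\in D$ with $x\ge y$. By (c), $y$ is drained at a rate no smaller than the largest volume of a projection of $E_y$ onto $T-2$ coordinates. The Loomis–Whitney inequality states that, for a finite union of boxes $E\subset\mathbb R^d$, the product of the volumes of its $d$ projections onto coordinate hyperplanes is at least $\mathrm{vol}(E)^{d-1}$. Applying it twice shows that the drain rate is at least $\mathrm{vol}(E_y)^\theta$.

Run the flow for time $(2^{T+1}u)^\theta\varepsilon$. From now on, $D$ and $E_y$ refer to the final measure $Q_1$, and $V_y=\mathrm{vol}(E_y)$. These sets only shrink over time, so
$$S_{Q_1}(y)\le S_P(y)-\varepsilon\,(2^{T+1}uV_y)^\theta. \tag{9}$$

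**Step 2: double each displacement.** Mass sent from $x$ to $x'$ in Step 1 is now sent to $x''$, where $x''_t$ is the least level $k\ge0$ with
$$W_t(x_t)-W_t(k)\le2[W_t(x_t)-W_t(x'_t)].$$
Then $x''\le x'$, and the cost at most doubles. Call the output $Q_2$.

Suppose $x''\ge y$, and put $o_t=W_t(y_t-1)$. Then $x'\in D$ and $x'\ge y$, so $E_y$ contains $\prod_t(o_t,W_t(x'_t)]$. The level $y_t-1$ fails the last displayed inequality, which gives
$$W_t(x_t)-o_t<2[W_t(x'_t)-o_t]\quad\text{for every }t.$$
The cell of $x$ therefore lies in $o+2(E_y-o)$. It follows that
$$S_{Q_2}(y)\le2^TuV_y. \tag{10}$$

Let $s=S_P(y)\ge p$. If $2^{T+1}uV_y\ge s$, then (9) gives $S_{Q_2}(y)\le s-\varepsilon s^\theta$. Otherwise, (10) gives $S_{Q_2}(y)\le s/2\le s-\varepsilon s^\theta$.

**Step 3: empty the orthants of probability below $p$.** For a measure $\nu$ on $[0,3]^T$, let
$$U(\nu,\delta)=\{z:S_\nu(z-\delta\mathbf 1)<p\}.$$
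For $0<\delta\le3$, cover $[0,3]^T$ by lattice cubes of side $\delta$. Group them into at most $C\delta^{1-T}$ chains, where the cubes in a chain differ by multiples of $\delta\mathbf 1$.

In each chain, take the lowest cube that meets $U(\nu,\delta)$, say at $z$. That cube and all higher ones lie above $z-\delta\mathbf 1$, so their total mass is below $p$. Hence
$$\nu(U(\nu,\delta))\le Cp\,\delta^{1-T}. \tag{11}$$
If $\nu$ has density at most $u$, the same argument bounds the mass of $U(\nu,0)$ in each chain by $u\delta^T+p$, because the strictly higher cubes lie above $z$. Taking $\delta=p^{1/T}$ gives
$$\nu(U(\nu,0))\le Cp^{1/T}. \tag{12}$$

Write $W(x)=(W_t(x_t))_t$, and let $\nu$ be the image of $P$ under $W$. Let $\rho(x)$ be the least $\rho\in[0,3)$ with $S_\nu(W(x)-\rho\mathbf 1)\ge p$, or $3$ if there is none. By (11), $P\{\rho>\delta\}\le Cp\delta^{1-T}$.

Next let $\tilde\nu$ spread the mass at each $x$ uniformly over its cell. If $\rho(x)>0$, then $S_P(x)<p$, and the cell of $x$ lies in $U(\tilde\nu,0)$. By (12), $P\{\rho>0\}\le Cp^{1/T}$. Since $T\ge3$,
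$$\int\rho\,dP\le C\int_0^\infty\min\{p^{1/T},p\delta^{1-T}\}\,d\delta\le Cp^{2/T}\le C\varepsilon .$$

Let $x^*_t$ be the least level $k\ge0$ with $W_t(k)\ge W_t(x_t)-\rho(x)$. Moving $x$ to $x^*$ costs at most $T\rho(x)$. If $x^*\in G$, then $\rho(x)<3$ and $S_P(x^*)\ge p$.

The final plan sends mass to the coordinatewise minimum of $x''$ and $x^*$. Its cost is at most the sum of the two costs. It keeps the bound of Step 2 and leaves no mass in any orthant with $S_P(y)<p$. This proves (8).

**Choice of $\varepsilon$.** By Lemma 2, it remains to ensure that $2e_n(s)\le\varepsilon s^\theta$ whenever $s>\varepsilon^{T/2}$.

For $T\ge4$, take $\varepsilon=6\kappa r_n^{2/T}$. Then $s>r_n$, and (3) gives $2e_n(s)\le6\kappa s(r_n/s)^{2/T}=\varepsilon s^\theta$.

For $T=3$, take $\varepsilon=C_2n^{-1/2}$ with $C_2$ large. The inequality follows from $\sqrt{s\log(e/s)}\le Cs^{1/3}$, $r_n\le Cn^{-3/4}$ and $\varepsilon s^{1/3}\ge\varepsilon^{3/2}$. ∎

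### A.6. Proof of the upper bound in Proposition 6

**Lemma A.3.** *Let $P$ be a measure with density $f\le u$ on an open box $B=\prod_t(\underline b_t,\overline b_t)\subset\Omega$ and no mass elsewhere. Suppose that $f$ is monotone in each coordinate on $B$. For each integer $L\ge1$ and $p=2^{-L}$, there is a nonnegative measure $Q$ such that*
$$0\le S_P-S_Q\le Cp(L+1)^C,\qquad S_Q(y)=0\ \text{ whenever }S_P(y)<p.$$
*The constant $C$ depends only on $T$ and $u$.*

*Proof.* Let $f$ be non-increasing in the coordinates in $I$ and non-decreasing in the others.

**Step 1: classify the points.** Put $K_j=\{z\in B:f(z)>2^j\}$. For $x$ with $f(x)>p$, define the integer $j(x)$ by $2^{j(x)}<f(x)\le2^{j(x)+1}$. Call $\rho\in\{p,2p,4p,\dots,1\}^T$ *feasible* at $x$ if the box $[x,x+\rho]$ lies in $K_{j(x)}$. Let $E\subset B$ contain the points with $f(x)\le p$ and the points with no feasible $\rho$.

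We first bound $P(E)$. The points of $B$ with $x+p\mathbf 1\notin B$ have volume at most $Tp$. For any other $x$, the minimum of $f$ on $[x,x+p\mathbf 1]$ is attained at $x+p\sum_{t\in I}\mathbf e_t$. Every axis-parallel line meets $K_j$ in an interval, so $\{z\in K_j:z+p\mathbf e_t\notin K_j\}$ has volume at most $p$. Changing one coordinate at a time shows that
$$\mathrm{vol}\{x\in K_j:[x,x+p\mathbf 1]\not\subset K_j\}\le2Tp.$$
Therefore
$$P(E)\le p+2Tp\sum_{j:\,2^j<u}2^{j+1}\le(1+8Tu)p. \tag{13}$$

For $x\in B\setminus E$, choose a feasible $\rho(x)$ of largest volume $|\rho|=\prod_t\rho_t$, breaking ties in a fixed order. Let
$$U=\{x\in B\setminus E:2^{j(x)}|\rho(x)|<p\}.$$
Every $x\in B\setminus(E\cup U)$ has $S_P(x)\ge p$. Divide $U$ into classes $U_{j,\rho}$ according to the values of $j(x)$ and $\rho(x)$. The number of classes is at most
$$R=(L+\lceil\log_2u\rceil)(L+1)^T.$$

Maximality of $|\rho|$ has two consequences.

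(i) If $t\notin I$ and $x\in U_{j,\rho}$, then $x_t\ge\overline b_t-2\rho_t$. Otherwise $\rho_t$ could be doubled, since $f$ is non-decreasing in coordinate $t$.

(ii) If $t\in I$, every line in direction $t$ meets $U_{j,\rho}$ in a set of diameter at most $\rho_t$. Indeed, suppose that $x$ and $x-s\mathbf e_t$ both belong to the class, with $s>\rho_t$. Since $f$ is non-increasing in coordinate $t$, the vector $\rho+\rho_t\mathbf e_t$ would be feasible at $x-s\mathbf e_t$.

**Step 2: remove the mass in $U$ with compensation.** Put $\Lambda=2^{T+2}R$. For $x\in U$, let $H_t$, $t\in I$, be independent and uniform on $[0,\Lambda\rho_t(x)]$. For $J\subset I$, write $H_J=\sum_{t\in J}H_t\mathbf e_t$.

Given a bounded function $g$ on $U$ and a nonempty $J\subset I$, let $g_J$ be the density on $B$ of the image of $g(x)\,dx$ under the random map $x\mapsto x-H_J$. Define
$$\mathcal Kg=\sum_{\emptyset\ne J\subset I}(-1)^{|J|+1}g_J .$$

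Suppose that $|g|\le\gamma f$. The contribution of one class to $g_J(z)$ is the average of
$$g(z+h)\,\mathbb I\{z+h\in U_{j,\rho}\}$$
over vectors $h$ with $h_t\in[0,\Lambda\rho_t]$ for $t\in J$ and $h_t=0$ otherwise. Monotonicity gives $f(z+h)\le f(z)$ whenever $z+h\in B$. By (ii), the indicator has average at most $1/\Lambda$. Summing over the classes and over $J$ gives
$$|\mathcal Kg|\le2^TR\gamma f/\Lambda=\gamma f/4\quad\text{on }B.$$

The equation $g=f+\mathcal Kg$ on $U$ is therefore solved by a geometric series. Its solution has $|g|\le4f/3$ on $U$ and $|\mathcal Kg|\le f/3$ on $B$. In particular, $g\ge0$. The function
$$c=f-g\,\mathbb I_U+\mathcal Kg$$
vanishes on $U$ and lies between $2f/3$ and $4f/3$ on $B\setminus U$.

**Step 3: bound the gap.** Let $S_c$ be the survival function of the measure with density $c$ on $B$. Replacing $y$ by its coordinatewise maximum with $\underline b$ changes neither $S_P$ nor $S_c$, so assume $y\ge\underline b$. Mass sent outside $B$ then contributes nothing to the orthant at $y$. Inclusion–exclusion gives
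$$\begin{aligned}S_P(y)-S_c(y)&=\int_Ug(x)\,\mathbb E\Big[\sum_{J\subset I}(-1)^{|J|}\,\mathbb I\{x-H_J\ge y\}\Big]dx\\&=\int_Ug(x)\Pr\{x\ge y,\ x_t-H_t<y_t\text{ for all }t\in I\}\,dx\ \ge\ 0.\end{aligned}$$
The points of $U_{j,\rho}$ that contribute lie in a box with sides $\Lambda\rho_t$ for $t\in I$ and, by (i), sides $2\rho_t$ for $t\notin I$. On this class, $g\le3\cdot2^j$. Its contribution is thus at most $3\Lambda^T2^j|\rho|\le3\Lambda^Tp$, and
$$0\le S_P-S_c\le3R\Lambda^Tp.$$

Let $Q$ have density $c\,\mathbb I_{B\setminus E}$. By (13), this deletion adds at most $Cp$ to the gap. The measure $Q$ is carried by points $x$ with $S_P(x)\ge p$. No such point lies above a $y$ with $S_P(y)<p$. ∎

**Completion of the proof.** Let $P\in\mathcal F_{u,m}$. Apply Lemma A.3 on each box and add the resulting measures. For every $L\ge1$, this gives a curve $Q^{(L)}$ that protects $P$ with gap at most $C2^{-L}(L+1)^C$. Its survival function vanishes wherever $S_P<2^{-L}$. Put $Q^{(0)}=0$.

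Let $L_0=\lceil\frac23\log_2n\rceil$, and let $\beta_L=2^{L+2}e_n(2^{-L})$ for $0\le L<L_0$. Then
$$\sum_{L<L_0}\beta_L\le C\Big(\sqrt{2^{L_0}L_0/n}+2^{L_0}r_n\Big)\to0.$$
For large $n$, we may therefore form the mixture
$$Q=\sum_{L<L_0}\beta_LQ^{(L)}+\Big(1-\sum_{L<L_0}\beta_L\Big)Q^{(L_0)}.$$

Write $s=S_P(y)$. If $s<2^{-L_0}$, then $S_Q(y)=0$. Otherwise choose $L<L_0$ with $2^{-L-1}\le s<2^{-L}$, taking $L=0$ if $s=1$. The component $Q^{(L)}$ gives no mass to the orthant at $y$, so
$$S_Q(y)\le(1-\beta_L)s\le s-2e_n(s).$$
Thus $S_Q\le\varphi_n(S_P)$, and
$$\Gamma(P,\varphi_n)\le C\sum_{L<L_0}e_n(2^{-L})(L+1)^C+C2^{-L_0}(L_0+1)^C=O(n^{-1/2}).$$
The last step uses $\sum_L2^{-L/2}(L+1)^C<\infty$. Lemma 2 completes the proof. ∎
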